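# Sharp Storage Thresholds for the Hopfield Model with Semantically Correlated Patterns

Claude

*Autonomous unpublished manuscript*

Keywords: Hopfield model, storage capacity, Markov chains, energy barriers, sharp thresholds

**Abstract**

We study the Hopfield model with $N$ neurons in which, independently at each neuron, successive patterns follow a symmetric $\pm1$ Markov chain that keeps its value with probability $p$. We prove that linearly many patterns can be stored behind energy barriers, in Newman's sense, if and only if $1/3<p<2/3$. As $p\uparrow2/3$, the critical load is asymptotic to
$$\frac{162\log 3}{5\log(4/3)}\,\frac{(2/3-p)^2}{|\log(2/3-p)|},$$
and we also find the first correction. For exact storage of all of $N/(\gamma\log N)$ patterns we determine the critical $\gamma$ when $1/3<p<2/3$, and show that no $\gamma$ suffices for other $p$. These results sharpen and correct Löwe's theorems on this model, which assert storage for every $p$.

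## 1 Introduction

The Hopfield model [Ho82] encodes patterns $\xi^1,\dots,\xi^M\in\{-1,+1\}^N$ in the couplings and the energy
$$J_{ij}=\frac1N\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu,\qquad H_N(\sigma)=-\frac12\sum_{i,j=1}^NJ_{ij}\sigma_i\sigma_j .$$
The storage problem asks how fast $M=M(N)$ may grow if the patterns are to lie at, or near, local minima of $H_N$.

For independent patterns and $M=N/(\gamma\log N)$, McEliece et al. [MPRV87] found the constant $\gamma=2$ for the stability of one pattern and $\gamma=4$ for the stability of all. Bovier [B99] proved a sharp converse for perfect retrieval. The usual almost sure statement requires $\gamma>6$, see [P95]. Newman [N88] proved that $\alpha N$ patterns are surrounded by energy barriers if $\alpha\le0.056$, and this bound was raised in [Lou94] and [T98]. For related results see [FST01] and [S24].

Löwe [Lö98] considered patterns generated by Markov chains, running either along the neurons (spatial correlation) or along the list of patterns (semantic correlation). Later work includes storage criteria based on moderate deviations [LV05], estimates of the cross-talk between Markovian patterns [SS17], and an analysis of noisy copies of independent archetypes [S26]. For semantic Markov correlation, the closest results we know remain Theorems 2.1 and 2.3 of [Lö98]. They give sufficient conditions only, and assert storage at every strength of correlation.

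We show that both kinds of storage break down when the correlation between consecutive patterns reaches $1/3$. Below this value we find the exact capacity for fixed points. Close to it we find the sharp asymptotics of Newman's critical load. Some assertions of [Lö98] therefore need correction, as explained in Remark 4.1.

The value $1/3$ arises because the neighbours of a pattern in the list can outvote it. A similar mechanism is known for independent patterns with a modified learning rule [GTA93]. A few unstable neurons do not rule out an energy barrier, however, so we have to construct configurations of lower energy at every distance from the pattern.

Section 2 states the results, Section 3 collects the lemmas, and Section 4 proves the theorems.

## 2 The Setup and the Main Results

Let $0<p<1$. The rows $\xi_i=(\xi_i^\mu)_\mu$, $i\in\mathbb N$, are independent stationary Markov chains on $\{-1,+1\}$ with transition matrix
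$$\begin{pmatrix}p&1-p\\1-p&p\end{pmatrix}.$$
Almost sure statements refer to this infinite array. Put
$$r=|2p-1|,\qquad s=\frac{1-3r}{1-r},\qquad v=\frac{1+r^2}{1-r^2}.$$
Thus $s>0$ exactly when $1/3<p<2/3$. We call $\nu=\nu(N)$ a *bulk index* if $\min(\nu,M-\nu)\to\infty$.

The pattern $\xi^\nu$ is *stable* if
$$h_i^\nu:=\xi_i^\nu\sum_{j\ne i}J_{ij}\xi_j^\nu>0\qquad\text{for all }i\le N .$$
Our proofs of instability give strictly negative fields, so the treatment of ties does not matter.

**Theorem 2.1** *Let $M=\lfloor N/(\gamma\log N)\rfloor$ with $\gamma>0$.*

1. *If $r<1/3$ and $\gamma>4v/s^2$, then almost surely all patterns are stable for all large $N$.*
2. *If $r<1/3$ and $\gamma<4v/s^2$, or if $r\ge1/3$, the probability that all patterns are stable tends to $0$.*
3. *Let $r<1/3$. Put $\bar s=s+r^\nu/(1-r)$ if $\nu$ is fixed, and $\bar s=s$ if $\nu$ is a bulk index. The probability that $\xi^\nu$ is stable tends to $1$ if $\gamma>2v/\bar s^2$, and to $0$ if $\gamma<2v/\bar s^2$.*

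For independent patterns, part 1 lowers the almost sure constant from $6$ to the optimal value $4$.

For the second notion of storage let $d_H$ be the Hamming distance, and set
$$\Delta_N^\nu(\delta)=\frac1N\Big(\min_{d_H(\sigma,\xi^\nu)=\lfloor\delta N\rfloor}H_N(\sigma)-H_N(\xi^\nu)\Big).$$
Following [N88] and [Lö98], we say that $M(N)$ patterns are *stored with barriers* if there are $\delta\in(0,1/2)$ and $\varepsilon>0$ such that, almost surely, $\min_{\nu\le M}\Delta_N^\nu(\delta)\ge\varepsilon$ for all large $N$. Let $\alpha_c(p)$ be the supremum of those $\alpha>0$ for which this holds whenever $M(N)\le\alpha N$, with $\sup\emptyset=0$.

**Theorem 2.2**

1. *If $r<1/3$, then $\alpha_c(p)>0$.*
2. *Let $r\ge1/3$, $M\to\infty$ and $M=o(N^2)$. For every bulk index $\nu$ and every $\delta\in(0,1/2)$ there is $\varepsilon>0$ with*
$$P\big(\Delta_N^\nu(\delta)\le-\varepsilon\big)\to1. \tag{1}$$
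*In particular $\alpha_c(p)=0$.*

The last theorem describes how $\alpha_c$ vanishes. For $r$ slightly below $1/3$ write
$$\ell=\log\frac1s,\qquad\theta=\frac{\log(9/4)}{\log3},\qquad \alpha(c)=\frac{s^2}{2v\,\big[(1-\theta)\ell+(\frac32-\theta)\log\ell+c\big]} .$$

**Theorem 2.3** *There are absolute constants $C$ and $r_0<1/3$ such that, for $r_0<r<1/3$,*
$$\alpha(C)\le\alpha_c(p)\le\alpha(-C).$$
*Moreover, for these $r$, (1) holds for every bulk index and every $\delta\in(0,1/2)$, with some $\varepsilon>0$, whenever $\lfloor\alpha(-C)N\rfloor\le M=o(N^2)$.*

As $p\uparrow2/3$ we have $s\sim9(2/3-p)$ and $v\to5/4$. Since $1-\theta=\log(4/3)/\log3$, this gives the formula in the abstract.

## 3 Preliminaries

Replacing $\xi^\mu$ by $(-1)^\mu\xi^\mu$ exchanges $p$ and $1-p$ and affects neither notion of storage. We therefore assume $p=(1+r)/2$ and put $q=1-p$. We extend all rows to stationary chains on $\mathbb Z$, and let $\zeta=(\zeta^k)_{k\in\mathbb Z}$ be a generic such chain.

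Constants $K$ depend only on $r$, and are absolute for $r\le1/3$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$, uniformly in the indices involved. We write $Z$ for a standard normal variable independent of everything else, $\varphi$ for its density, and $\bar\Phi(z)=P(Z>z)$.

Let $R_{\mu\mu'}=r^{|\mu-\mu'|}$ and $y_j^\nu=(\xi_j^\nu\xi_j^\mu-R_{\nu\mu})_\mu$. Unless stated otherwise, vectors and matrices are restricted to $1\le\mu\le M$. Then
$$h_i^\nu=\Big(1-\frac1N\Big)X_i^\nu+\frac{\xi_i^\nu}N\sum_{j\ne i}\langle\xi_i,y_j^\nu\rangle,\qquad X_i^\nu=\sum_{\mu=1}^MR_{\nu\mu}\xi_i^\nu\xi_i^\mu . \tag{2}$$
We regard $X_i^\nu$ as the signal and $g_i^\nu=h_i^\nu-X_i^\nu$ as the noise, and put $b_N=\sqrt{vM/N}$.

The sequence $\eta_i^\nu=(\xi_i^\nu\xi_i^{\nu+k})_{k\in\mathbb Z}$ has the law of $\eta=(\zeta^0\zeta^k)_{k\in\mathbb Z}$. For $n\ge1$ define
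$$A_n=\{\eta:\eta(k)=-1\text{ for }1\le|k|\le n\},\qquad\pi_n=P(\eta\in A_n)=q^2p^{2n-2},$$
$$Y_n(\eta)=\sum_{1\le|k|\le n}r^{|k|}1_{\{\eta(k)=1\}},\qquad s_{\nu,M}=1-\sum_{1\le\mu\le M,\ \mu\ne\nu}R_{\nu\mu}.$$
Since $s=1-\sum_{k\ne0}r^{|k|}$, termwise comparison gives
$$X_i^\nu\ge\max\{s_{\nu,M},\ s+Y_n(\eta_i^\nu)\},\qquad X_i^\nu\le s_{\nu,M}+\frac{4r^{n+1}}{1-r}\quad\text{if }\eta_i^\nu\in A_n. \tag{3}$$
For a bulk index, $s_{\nu,M}\to s$.

The first lemma uses the same centring of the chain as [Lö98].

**Lemma 3.1** *Let $I\subset\mathbb Z$ be a finite nonempty interval, and let $w\in\mathbb R^{\mathbb Z}$ have finite support. Put $L=\langle w,\zeta\rangle$, $L_I=E(L\mid\zeta^k,k\in I)$ and $\psi=\log E(e^{L-L_I}\mid\zeta^k,k\in I)$. Then*
$$|L_I|\le K|I|\,\|w\|_\infty,\qquad\psi\le K\|w\|_2^2,\qquad\Big|\psi-\tfrac12\big(\langle w,Rw\rangle-EL_I^2\big)\Big|\le K\|w\|_3^3 .$$

**Proof:** The conditional mean of $\zeta^k$ has modulus $r^{\operatorname{dist}(k,I)}$, which gives the first bound.

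Put $e_k=\zeta^k-r\zeta^{k-1}$ to the right of $I$ and $e_k=\zeta^k-r\zeta^{k+1}$ to its left. Reveal the chain outwards from $I$. Each $e_k$ is bounded by $2$ and has conditional mean $0$ and conditional variance $1-r^2$. Hence, for all real $c$, the conditional logarithmic moment generating function of $e_k$ at $c$ is at most $Kc^2$ and equals $(1-r^2)c^2/2+O(|c|^3)$.

Now $L-L_I=\sum_{k\notin I}c_ke_k$, where $c_k=\sum_{j\ge0}r^jw_{k\pm j}$ with the sign pointing away from $I$. Young's inequality gives $\|c\|_t\le K\|w\|_t$ for $t=2,3$. Also $(1-r^2)\|c\|_2^2=EL^2-EL_I^2$. Successive conditioning completes the proof. □

Taking $I=\{\nu\}$ and both signs of $w$, we obtain for every $\nu$ and every finitely supported $w$
$$\log Ee^{\langle w,y_j^\nu\rangle}\le\min\Big\{K\|w\|_2^2,\ \tfrac12\langle w,Rw\rangle+K\|w\|_3^3\Big\}. \tag{4}$$

The next lemma replaces the noises in a block of neurons by conditionally independent variables.

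**Lemma 3.2** *Fix $\beta\in(0,1)$. Let $M\le N$ and $B\subset\{1,\dots,N\}$ with $|B|\le N^{1-\beta}$. Put $w^\nu=N^{-1}\sum_{j\notin B}y_j^\nu$ and $\hat g_i^\nu=\xi_i^\nu\langle w^\nu,\xi_i\rangle$. W.o.p., for all $\nu,\nu'\le M$:*

1. *$\big|\sum_{\mu,\mu'=1}^mR_{\mu\mu'}\xi_i^\mu\xi_i^{\mu'}-vm\big|\le N^{2/3}$ for all $i,m\le N$;*
2. *$\|w^\nu\|_\infty\le N^{-1/2}\log N$;*
3. *$|\langle w^\nu,Rw^{\nu'}\rangle-b_N^2R_{\nu\nu'}|\le(\log N)^{-2}$;*
4. *$|g_i^\nu-\hat g_i^\nu|\le(\log N)^{-2}$ for all $i\in B$.*

**Proof:** The sum in part 1 has mean $vm+O(1)$. It is a function of the independent variables $\xi_i^\mu\xi_i^{\mu+1}$, and changing one of them changes it by at most $4\sum_{d\ge1}dr^d$. The bounded differences inequality proves part 1.

By Hoeffding's inequality, w.o.p. all partial sums $S_j^\nu=\sum_{j'<j,\,j'\notin B}y_{j'}^\nu$, $j\le N+1$, satisfy $\|S_j^\nu\|_\infty\le\sqrt N\log N$. This includes part 2.

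For part 3, expand
$$N^2\langle w^\nu,Rw^{\nu'}\rangle=\sum_{j\notin B}\langle y_j^\nu,Ry_j^{\nu'}\rangle+\sum_{j\notin B}\langle y_j^\nu,RS_j^{\nu'}\rangle+\sum_{j\notin B}\langle y_j^{\nu'},RS_j^{\nu}\rangle .$$
In the last two sums, replace any partial sum that violates the preceding bound by $0$. W.o.p. this changes nothing. By (4) and successive conditioning, the modified sums are sub-Gaussian with variance parameter $KN^3\log^2N$, so they are $O(N^{5/3})$ w.o.p.

Since $R$ has bounded row sums, $\langle y_j^\nu,Ry_j^{\nu'}\rangle=\xi_j^\nu\xi_j^{\nu'}\langle\xi_j,R\xi_j\rangle+O(1)$. By part 1 and Hoeffding's inequality, the first sum is $(N-|B|)vMR_{\nu\nu'}+O(N^{5/3})$ w.o.p. This proves part 3.

Finally, by (2),
$$g_i^\nu-\hat g_i^\nu=-\frac{X_i^\nu}N+\frac{\xi_i^\nu}N\sum_{j\in B\setminus\{i\}}\langle\xi_i,y_j^\nu\rangle .$$
Given $\xi_i$, the last term is sub-Gaussian with variance parameter $KN^{-\beta}$, by (4). Part 4 follows. □

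Call a realization of the rows outside $B$ *good* if parts 2 and 3 hold. Write $P'$ and $E'$ for probability and expectation given a good realization. Under $P'$ the rows in $B$ are independent copies of $\zeta$. Part 2 gives $\|w^\nu\|_3^3\le N^{-1/2}\log^3N$. So for fixed $n$, $i\in B$ and $t=O(\log N)$, Lemma 3.1 yields
$$\log E'\big(e^{t\hat g_i^\nu}\mid\xi_i^{\nu-n},\dots,\xi_i^{\nu+n}\big)=\tfrac12t^2b_N^2+O\big(t^2/\log^2N\big)+o(1), \tag{5}$$
uniformly in $\nu$ and in the good realization.

**Lemma 3.3** *Fix $n$ and $\varepsilon>0$. Let $F(\eta,x)$ be Lipschitz in $x$ and depend on $\eta$ only through $(\eta(k))_{|k|\le n}$. W.o.p., for all $\nu\le M\le N$,*
$$\Big|\frac1N\sum_{i=1}^NF(\eta_i^\nu,g_i^\nu)-EF(\eta,b_NZ)\Big|\le\varepsilon .$$

**Proof:** Partition the neurons into blocks of sizes between $\sqrt N/2$ and $\sqrt N$. By a union bound it suffices to treat the average over one block $B$. By Lemma 3.2 we may replace $g_i^\nu$ by $\hat g_i^\nu$ and work under $P'$, where the summands are i.i.d.

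Along any subsequence on which $b_N$ converges, (5) shows that the conditional moment generating function of $\hat g_i^\nu$ converges to the corresponding Gaussian one. This gives weak convergence and uniform integrability. The summands therefore have mean $EF(\eta,b_NZ)+o(1)$. The error is uniform, because $M$, $\nu$ and the good realization may be chosen arbitrarily for each $N$.

By (5) the summands also have uniformly bounded exponential moments. Bernstein's inequality bounds the probability of a deviation $\varepsilon/2$ of their average by $2e^{-c|B|}$, with $c>0$ independent of $N$. □

For $D\subset\{1,\dots,N\}$, let $\xi_D^\nu$ be $\xi^\nu$ with the spins in $D$ reversed, and put $a_D^\nu=N^{-1}\sum_{i\in D}\xi_i^\nu\xi_i\in\mathbb R^M$. Only pairs with exactly one member in $D$ contribute to the change of energy. Hence
$$\frac{H_N(\xi_D^\nu)-H_N(\xi^\nu)}{2N}=\frac1N\sum_{i\in D}h_i^\nu-\|a_D^\nu\|_2^2+\frac{|D|M}{N^2}. \tag{6}$$
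We bound the quadratic term by Gaussian linearization, as in [N88].

**Lemma 3.4** *There is an absolute constant $K_0$ such that, for $r\le1/3$ and fixed $\delta\in(0,1/2)$, w.o.p.*
$$\|a_D^\nu\|_2^2\le K_0\,\delta\big(\delta\log(e/\delta)+M/N\big)\qquad\text{for all }\nu\le M\le N,\ |D|=\lfloor\delta N\rfloor .$$

**Proof:** We have $a_D^\nu=(|D|/N)(R_{\nu\mu})_\mu+S/N$ with $S=\sum_{i\in D}y_i^\nu$. The first term has squared norm at most $v\delta^2$. Let $W$ be a standard Gaussian vector in $\mathbb R^M$, and put $\lambda=1/(8K|D|)$ with $K$ from (4). Then
$$Ee^{\lambda\|S\|_2^2}=Ee^{\sqrt{2\lambda}\langle W,S\rangle}\le Ee^{\|W\|_2^2/4}=2^{M/2}.$$
Thus $\lambda\|S\|_2^2$ exceeds $M+2\delta N\log(e/\delta)$ with probability at most $e^{-2\delta N\log(e/\delta)}$. There are at most $e^{\delta N\log(e/\delta)}$ sets $D$. □

For upper bounds on the barrier we may ignore distant patterns.

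**Lemma 3.5** *Let $M=o(N^2)$, fix $n$, and let $I=I(N)\subset\{1,\dots,M\}$ be a deterministic interval containing $[\nu-n,\nu+n]$. Let $H_N^I$ be the energy built from the patterns indexed by $I$. If $\sigma$ is a function of these patterns and of independent auxiliary randomness, then*
$$H_N(\sigma)-H_N(\xi^\nu)\le H_N^I(\sigma)-H_N^I(\xi^\nu)+Kr^{2n}N+o_P(N).$$

**Proof:** Let $k=\max I$. For $\tau\in\{\sigma,\xi^\nu\}$ put $S_\mu=S_\mu(\tau)=\sum_i\tau_i\xi_i^\mu$. For $\mu>k$ we have $S_\mu=rS_{\mu-1}+T_\mu$. Given the earlier patterns and the auxiliary randomness, $T_\mu$ is a sum of $N$ independent bounded centred variables of total variance $(1-r^2)N$. Hence
$$S_\mu^2-N=r^2(S_{\mu-1}^2-N)+U_\mu,\qquad U_\mu=2rS_{\mu-1}T_\mu+T_\mu^2-(1-r^2)N,$$
and the $U_\mu$ are martingale differences. It follows that $ES_\mu^2\le N+r^{2(\mu-k)}N^2$, and then that $\sum_{\mu=k+1}^MEU_\mu^2\le K(MN^2+N^3)=o(N^4)$.

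Summing the recursion gives
$$\sum_{\mu=k+1}^M(S_\mu^2-N)=c\,(S_k^2-N)+\sum_{\mu=k+1}^Mc_\mu U_\mu=c\,(S_k^2-N)+o_P(N^2),$$
where $c,c_\mu\in[0,K]$ are deterministic and the same for both choices of $\tau$. The patterns to the right of $I$ thus contribute at most $cS_k(\xi^\nu)^2/(2N)+o_P(N)$ to the energy difference. Moreover $S_k(\xi^\nu)/N=r^{k-\nu}+o_P(1)$. By reversibility the same argument applies to the left of $I$. □

The last lemma supplies the configurations of low energy. For measurable $f:\{-1,+1\}^{\mathbb Z}\to[-1,1]$ let $u(f)=(E[f(\zeta)\zeta^k])_{k\in\mathbb Z}$. These are the limiting overlaps obtained by applying the rule $f$ at every neuron. The pattern itself corresponds to $f=\zeta^0$, for which $\|u(f)\|_2^2=v$. Put
$$\Gamma(f,f')=\langle u(f),u(f')\rangle-v,$$
and call $f$ *low* if $\Gamma(f,f)>0$. All overlap sequences used below decay geometrically.

**Lemma 3.6** *If $r\ge1/3$, then for every $\delta\in(0,1/2)$ there is a low $f$ with $u_0(f)=1-2\delta$. There is $r_1<1/3$ such that, for $r_1<r<1/3$, the same holds for every $\delta\in[s,1/2)$.*

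**Proof:** We construct a polygonal path of low functions. For $f''=\lambda f+(1-\lambda)f'$,
$$\Gamma(f'',f'')=\lambda^2\Gamma(f,f)+(1-\lambda)^2\Gamma(f',f')+2\lambda(1-\lambda)\Gamma(f,f'). \tag{7}$$
In Steps 1 and 2 we assume $r\ge1/3$.

*Step 1: from the pattern to a majority of three.* Let $f_n=\zeta^0(1-2\cdot1_{A_n}(\eta))$. Then $f_1$ is the majority of $\zeta^{-1},\zeta^0,\zeta^1$, a mixture state of the kind studied in [AGS85]. The vector $d_n=E(\eta\mid A_n)$ has entries $d_n(0)=1$ and $d_n(k)=-r^{(|k|-n)_+}$ for $k\ne0$. Therefore $\langle d_n,d_{n+1}\rangle\ge\|d_n\|_2^2=2n+v$, and
$$x_n:=\sum_kr^{|k|}d_n(k)=1-2\sum_{k=1}^nr^k-\frac{2r^{n+2}}{1-r^2}=s+\frac{2r^{n+1}}{1-r^2}. \tag{8}$$
Since $u(f_n)=(r^{|k|})_k-2\pi_nd_n$, we get
$$\Gamma(f_n,f_n)=4\pi_n\big[\pi_n(2n+v)-x_n\big],$$
$$\Gamma(f_n,f_{n+1})\ge2\pi_n\big[2\pi_{n+1}(2n+v)-x_n-p^2x_{n+1}\big].$$

We claim that both brackets are positive. For $r\ge\sqrt2-1$ this follows from $x_n\le x_1=(1-2r-r^2)/(1-r^2)\le0$.

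Let $1/3\le r\le\sqrt2-1$. By (8), $x_n$ decreases in $r$, so $x_n\le\frac14\,3^{1-n}$. Also $1/3\le p^2\le1/2$ and $q\ge1-2^{-1/2}$. Consequently
$$\pi_n(2n+v)\ge3(1-2^{-1/2})^2\,3^{1-n}>\tfrac14\,3^{1-n}\ge x_n,$$
$$2\pi_{n+1}(2n+v)\ge\frac{(1-r^2)(3-r^2)}8\,3^{1-n}\ge(1-2^{-1/2})\,3^{1-n}>\tfrac7{24}\,3^{1-n}\ge x_n+p^2x_{n+1}.$$
This proves the claim. By (7), every segment $[f_{n+1},f_n]$ consists of low functions.

*Step 2: from one majority to the next.* Let $T=\min\{j\ge1:\zeta^{1-j}=\zeta^j\}$ and $f_*=\zeta^T$. Put $\kappa=p^2+q^2=(1+r^2)/2$. Then $P(T=1)=p$, and $P(T=j)=q(1-\kappa)\kappa^{j-2}$ for $j\ge2$. On $\{T>j\}$ we have $\zeta^j+\zeta^{1-j}=0$. Reflection symmetry and the Markov property thus give, for $j\ge1$,
$$u_j(f_*)=u_{1-j}(f_*)=\sum_{k=1}^jP(T=k)\,r^{j-k}=p\kappa^{j-1}.$$
The last equality follows by induction from $p\kappa=rp+q(1-\kappa)$.

Further, $u_0(f_1)=1-2q^2$ and $u_k(f_1)=\kappa r^{|k|-1}$ for $k\ne0$. Summing geometric series, we find
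$$\Gamma(f_1,f_1)=\frac{(1-r^2)(4r-1-r^2)}4,\qquad\Gamma(f_*,f_*)=\frac{2p^2}{1-\kappa^2}-v=1-\frac4{(1+r)(3+r^2)},$$
$$\Gamma(f_1,f_*)=p(1-2q^2)+\frac{p\kappa(1+\kappa)}{1-r\kappa}-v=\frac{-3+6r+5r^2+r^3(4-r-2r^2-r^3)}{4(1+r)(2+r+r^2)} .$$

For $r\ge2/5$ all three quantities are positive. For $1/3\le r\le2/5$ the first two are at least $1/28$. In the third, the numerator is at least $-4/9$ and the denominator at least $352/27$, so $\Gamma(f_1,f_*)\ge-3/88>-1/28$. In both cases (7) shows that $[f_1,f_*]$ consists of low functions.

Let $\Theta$ be the shift of indices by one. Both $\Theta$ and the reflection $k\mapsto1-k$ preserve $\Gamma$. The reflection fixes $f_*$ and maps $f_1$ to $\Theta f_1$. Hence the whole polygonal path through
$$\dots,f_3,\ f_2,\ f_1,\ f_*,\ \Theta f_1,\ \Theta f_*,\ \Theta^2f_1,\dots$$
is low. Since $u_0(f_n)=1-2\pi_n\to1$ and $u_0(\Theta^kf_1)=\kappa r^{k-1}\to0$, the intermediate value theorem proves the first assertion.

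*Step 3: $r$ slightly below $1/3$.* The minimum of $\Gamma(f,f)$ over the four segments from $f_4$ to $f_*$ is continuous in $r$ and positive at $1/3$. So there is $r_1\in(1/4,1/3)$ such that the path from $f_4$ onwards is low for $r_1<r<1/3$. This covers $\delta\in[\pi_4,1/2)$.

If $s\le\delta\le\pi_4$, choose $j\ge4$ with $\pi_{j+1}<\delta\le\pi_j$, and take $f=\zeta^0(1-2(\delta/\pi_j)1_{A_j}(\eta))$. Then $u_0(f)=1-2\delta$ and $\Gamma(f,f)=4\delta[\delta(2j+v)-x_j]$. Since $\delta>q^2p^{2j}\ge3^{-j}/9$, (8) gives $x_j\le s+\frac34\,3^{-j}<8\delta$. Thus $f$ is low. □

## 4 Proofs

**Proof of Theorem 2.1:** For $u>0$ write $\rho=\gamma u^2/(2v)$, so that $u^2/(2b_N^2)=(\rho+o(1))\log N$.

*Stability.* For $i\le N$, $\nu\le M$, $0\le n\le N$ and $0\le m\le M$, put
$$G_i^\nu(n,m)=\xi_i^\nu\sum_{j\le n,\,j\ne i}\ \sum_{\mu=1}^m\xi_i^\mu(\xi_j^\nu\xi_j^\mu-R_{\nu\mu}).$$
Condition on a row $\xi_i$ satisfying part 1 of Lemma 3.2. By (4) and Chernoff's bound with $t=u/(vM)$,
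$$P\big(G_i^\nu(n,m)\le-uN\mid\xi_i\big)\le\exp\Big(-tuN+\tfrac12Nt^2(vM+N^{2/3})+KNMt^3\Big)=N^{-\rho+o(1)}. \tag{9}$$

In part 3 we have $s_{\nu,M}\to\bar s$. If $\gamma>2v/\bar s^2$, choose $u<\bar s$ with $\rho>1$. Then (2), (3), (9) and a union bound over $i$ give stability.

For part 1 choose $u<u'<s$ and $\beta\in(0,1)$ with $\rho>2+2\beta$. Apply (9) to all $i$ and $\nu$, and to the $O(N^{2\beta})$ pairs $(n,m)$ of multiples of $\lceil N^{1-\beta}\rceil$.

Rounding an arbitrary pair down to this grid changes $G_i^\nu$ by a variable which, given $\xi_i$, is sub-Gaussian with variance parameter $KN^{2-\beta}$, by (4). W.o.p. all these changes are smaller than $(u'-u)N$ in modulus. Hence, for some $c>0$ and all large $N$,
$$P\Big(\min_{i,\nu,n,m}G_i^\nu(n,m)\le-u'N\Big)\le N^{-c}.$$

These probabilities are summable along $N_k=\lceil\lambda^k\rceil$, where $1<\lambda<s/u'$. So almost surely, for large $k$ and $N_{k-1}<N\le N_k$, every field in the network of size $N$ is at least $(1-1/N)s-u'N_k/N>0$. This proves part 1.

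*Instability.* In part 2 put $\bar s=\max(s,0)$. Under the respective assumptions we can choose $u>\bar s$ and $\beta\in(0,1)$ such that $\rho<1-\beta$ in part 3, and $\rho<2-\beta$ in part 2. Fix $n$ with $\bar s+4r^{n+1}/(1-r)<u$.

Take a block $B$ of size $\lfloor N^{1-\beta}\rfloor$, and for $i\in B$ let
$$F_i^\nu=\{\eta_i^\nu\in A_n,\ \hat g_i^\nu\le-u\}.$$
We use only indices with $s_{\nu,M}\le\bar s+o(1)$. For these, (3) and part 4 of Lemma 3.2 show that w.o.p. $F_i^\nu$ implies $h_i^\nu<0$.

By (5) and the Gärtner–Ellis theorem, the law of $\hat g_i^\nu$ given $\eta_i^\nu\in A_n$ satisfies a large deviation principle with speed $\log N$ and rate $\gamma x^2/(2v)$. This holds along any sequence of indices and good realizations. Therefore, uniformly,
$$P'(F_i^\nu)=N^{-\rho+o(1)}.$$
In part 3 the events $F_i^\nu$, $i\in B$, are independent under $P'$, and $|B|P'(F_i^\nu)\to\infty$. So one of them occurs with probability tending to one.

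For part 2, let $\mathcal V\subset[M/3,2M/3]$ consist of $N^{1-o(1)}$ indices at mutual distance at least $\log N$. For distinct $\nu,\nu'\in\mathcal V$, the event $F_i^\nu\cap F_i^{\nu'}$ implies $\langle w,\xi_i\rangle\ge2u$ for one of the four vectors $w=\pm w^\nu\pm w^{\nu'}$. Each of these has $\langle w,Rw\rangle=(2+o(1))b_N^2$. Lemma 3.1 and Chernoff's bound with $t=u/b_N^2$ give $P'(F_i^\nu\cap F_i^{\nu'})\le N^{-2\rho+o(1)}$. By the Cauchy–Schwarz inequality,
$$P'\Big(\bigcup_{\nu\in\mathcal V}F_i^\nu\Big)\ge\frac{\big(\sum_\nu P'(F_i^\nu)\big)^2}{\sum_{\nu,\nu'}P'(F_i^\nu\cap F_i^{\nu'})}\ge N^{-o(1)}\min\{1,N^{1-\rho}\}.$$
Multiplied by $|B|$, this tends to infinity. Independence over $i\in B$ again finishes the proof. □

**Proof of Theorem 2.2:** Let $r<1/3$. For every $x$, $n$ and $D$, (3) gives
$$\sum_{i\in D}h_i^\nu\ge|D|x-\sum_{i=1}^N\big(x-s-Y_n(\eta_i^\nu)-g_i^\nu\big)_+ .$$
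Insert this into (6), and apply Lemmas 3.3 and 3.4 and the Borel–Cantelli lemma. We conclude that, for $\alpha\le1$ and $b=\sqrt{v\alpha}$, any $M(N)\le\alpha N$ patterns are stored with barriers provided that
$$\delta x>E\big(x-s-Y_n(\eta)-bZ\big)_++K_0\,\delta\big(\delta\log(e/\delta)+\alpha\big) \tag{10}$$
for some $x$, $n$ and $\delta\in(0,1/2)$. Here we used $b_N\le b$ and the fact that the expectation is nondecreasing in $b$, by Jensen's inequality.

Take $x=s/2$ and $n=1$, and choose $\delta$ with $K_0\delta\log(e/\delta)<s/4$. The expectation in (10) tends to $0$ as $\alpha\to0$, so (10) holds for small $\alpha$. This proves part 1.

For part 2, take a low $f$ with $u_0(f)=1-2\delta$ from Lemma 3.6. Let $f^{(n)}=E(f\mid\zeta^{-n},\dots,\zeta^n)$ and $I=[\nu-n,\nu+n]$. Given the patterns, choose independent spins $\sigma_i$ with means $f^{(n)}(\xi_i^{\nu-n},\dots,\xi_i^{\nu+n})$. By the law of large numbers, for $|k|\le n$,
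$$\frac1N\sum_i\sigma_i\xi_i^{\nu+k}\to u_k(f),\qquad\frac1N\sum_i\xi_i^\nu\xi_i^{\nu+k}\to r^{|k|}$$
in probability.

The case $k=0$ shows that we can arrange $d_H(\sigma,\xi^\nu)=\lfloor\delta N\rfloor$ by changing $o_P(N)$ spins. We do so using only $\sigma$ and $\xi^\nu$, and the limits are unaffected. Lemma 3.5 then gives
$$\Delta_N^\nu(\delta)\le-\frac12\sum_{|k|\le n}\big(u_k(f)^2-r^{2|k|}\big)+Kr^{2n}+o_P(1).$$
As $n\to\infty$, the deterministic part tends to $-\Gamma(f,f)/2<0$. A sufficiently large fixed $n$ yields (1). □

**Remark 4.1** We quote [Lö98] from its preprint version. Its Theorem 2.1 states that $\gamma>4(1-r^4)$ suffices for the stability of all patterns with probability tending to one, and $\gamma>2(1-r^4)$ for that of a fixed pattern. By Theorem 2.1 above, both statements fail for $0<r<1/3$, and the first also fails for $r\ge1/3$. Its Theorem 2.3 fails exactly for $r\ge1/3$.

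The discrepancy comes from two factorizations. Formula (21) of [Lö98] treats the summands indexed by $j$ as independent, although they all contain the row $\xi_i$. In the proof of its Theorem 2.3, the linear terms indexed by pairs $(i,j)$ are treated as independent, although they involve only $N$ independent rows. Our results do not concern the theorems of [Lö98] on spatial correlation.

**Proof of Theorem 2.3:** Fix $c\in\mathbb R$, and put $\alpha=\alpha(c)$, $b=\sqrt{v\alpha}$ and $\omega=s/b$. All estimates below hold for $r$ sufficiently close to $1/3$, depending on $c$. Their constants are absolute and, in particular, independent of $c$.

Since $\omega^2/\ell\to2(1-\theta)=0.52\ldots$, we have $\ell/2\le\omega^2\le\ell$ and $\alpha\le2s^2/\ell$. Define $n$ by
$$r^{n+1}<s/\ell\le r^n.$$
Then $n\ge\ell/2$. We have $2\log p/\log r=\theta+O(s)$ and $s\ell\to0$, so $\pi_n\asymp(s/\ell)^\theta$. The definition of $\alpha(c)$ now gives
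$$\pi_n\varphi(\omega)\asymp e^{-c}s\,\ell^{-3/2}. \tag{11}$$

*Lower bound.* We verify (10) with $x=s/\ell$ and $\delta=\varepsilon_0s/\ell^2$. For a small absolute constant $\varepsilon_0$, the last term of (10) is at most $\delta x/2$.

For the expectation we use the Gaussian bound $E(-u-bZ)_+\le b^3u^{-2}\varphi(u/b)$, valid for $u>0$, with $u=s-x+Y_n\ge s/2$. Put $t=\omega/b=\omega^2/s$, so that $tx\le1$ and $tr^n\ge1/2$. Then
$$\varphi(u/b)\le\varphi(\omega)e^{-t(Y_n-x)}\le e\,\varphi(\omega)e^{-tY_n}.$$

Let $A_0$ be the whole space and $\pi_0=1$. For $0\le j<n$ we have $Y_n\ge r^{j+1}$ on $A_j\setminus A_{j+1}$, and $\pi_j\le9^{n-j}\pi_n$. Hence
$$Ee^{-tY_n}\le\pi_n\Big(1+\sum_{d\ge1}9^d\exp(-3^{d-1}/2)\Big)\le K\pi_n .$$
By (11), the expectation in (10) is therefore at most
$$Ks\,\omega^{-3}\pi_n\varphi(\omega)\le Ke^{-c}s^2\ell^{-3}.$$
For $c$ above an absolute constant, this is smaller than $\delta x/2=\varepsilon_0s^2\ell^{-3}/2$. So (10) holds and $\alpha_c\ge\alpha(c)$.

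*Upper bound.* For $\delta\in[s,1/2)$, Lemma 3.6 provides a low function, and the proof of part 2 of Theorem 2.2 gives (1) without change.

Let $0<\delta<s$, and suppose first that $M=\lfloor\alpha N\rfloor$. Since $\theta<1$, we have $\pi_n>4s$. So there is $z>0$ with $\pi_n\bar\Phi(z)=2\delta$. Apply Lemma 3.3 to Lipschitz minorants of the indicator of $A_n\times(-\infty,-bz]$. It shows that w.o.p. there is a set $D$ of $\lfloor\delta N\rfloor$ neurons with
$$\eta_i^\nu\in A_n\quad\text{and}\quad g_i^\nu\le-bz\qquad\text{for all }i\in D.$$

On $D$, (3) gives $X_i^\nu\le s+6s/\ell+o(1)$. Moreover, $2n$ coordinates of $a_D^\nu$ equal $-|D|/N$. Put $\omega'=\omega(1+7/\ell)$. Using (6) and $\alpha\le s/\ell$, we obtain
$$\begin{aligned}\frac{H_N(\xi_D^\nu)-H_N(\xi^\nu)}{2N}&\le\delta\big[s+7s/\ell-bz-2n\delta\big]+o(1)\\&=\delta\big[b(\omega'-z)-n\pi_n\bar\Phi(z)\big]+o(1).\end{aligned}$$

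The bracket is negative if $z\ge\omega'$. If $0<z<\omega'$, then $\bar\Phi(z)\ge(\omega'-z)\varphi(\omega')$, so the bracket is negative as soon as $n\pi_n\varphi(\omega')>b$. Now $\varphi(\omega')\ge e^{-8}\varphi(\omega)$, and (11) gives
$$n\pi_n\varphi(\omega')\ge K^{-1}e^{-c}s\,\ell^{-1/2},\qquad\text{whereas}\qquad b\le\sqrt2\,s\,\ell^{-1/2}.$$
Thus, for $-c$ above an absolute constant, (1) holds for every $\delta<s$.

Finally let $\lfloor\alpha N\rfloor\le M=o(N^2)$. Choose an interval $I\subset\{1,\dots,M\}$ of $\lfloor\alpha N\rfloor$ indices that contains $\nu$ at a diverging distance from both ends. By stationarity the preceding construction applies to $H_N^I$. Lemma 3.5, used with an arbitrarily large fixed window, transfers the conclusion to $H_N$.

Choosing first $C$ large and then $r_0$ close to $1/3$ completes the proof. □

Two questions remain open. We have not determined the value of $\alpha_c(p)$ for $r$ bounded away from $1/3$ from below. Also, Theorem 2.2 concerns barriers measured from the energy of the pattern itself. For $r\ge1/3$ it does not exclude separate, deeper valleys around mixtures of neighbouring patterns.

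## References

[AGS85] D.J. Amit, H. Gutfreund, H. Sompolinsky; Spin-glass models of neural networks; Phys. Rev. A 32, 1007–1018 (1985)

[B99] A. Bovier; Sharp upper bounds on perfect retrieval in the Hopfield model; J. Appl. Probab. 36, 941–950 (1999)

[FST01] J. Feng, M. Shcherbina, B. Tirozzi; On the critical capacity of the Hopfield model; Comm. Math. Phys. 216, 139–177 (2001)

[GTA93] M. Griniasty, M.V. Tsodyks, D.J. Amit; Conversion of temporal correlations between stimuli to spatial correlations between attractors; Neural Comput. 5, 1–17 (1993)

[Ho82] J.J. Hopfield; Neural networks and physical systems with emergent collective computational abilities; Proc. Natl. Acad. Sci. USA 79, 2554–2558 (1982)

[Lou94] D. Loukianova; Capacité de mémoire dans le modèle de Hopfield; C. R. Acad. Sci. Paris 318, 157–160 (1994)

[Lö98] M. Löwe; On the storage capacity of Hopfield models with correlated patterns; Ann. Appl. Probab. 8, 1216–1250 (1998)

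[LV05] M. Löwe, F. Vermet; The storage capacity of the Hopfield model and moderate deviations; Statist. Probab. Lett. 75, 237–248 (2005)

[MPRV87] R. McEliece, E. Posner, E. Rodemich, S. Venkatesh; The capacity of the Hopfield associative memory; IEEE Trans. Inform. Theory 33, 461–482 (1987)

[N88] C. Newman; Memory capacity in neural network models: rigorous lower bounds; Neural Networks 1, 223–238 (1988)

[P95] D. Petritis; Thermodynamic formalism of neural computing; Preprint, Université de Rennes I (1995)

[SS17] S. Sarup, M. Seok; Dynamic capacity estimation in Hopfield networks; arXiv:1709.05340 (2017)

[S24] M. Stojnic; Capacity of the Hebbian-Hopfield network associative memory; arXiv:2403.01907 (2024)

[S26] M. Stojnic; Capacity of the Hopfield-Hebbian dynamics with correlated patterns; arXiv:2610.38437 (2026)

[T98] M. Talagrand; Rigorous results for the Hopfield model with many patterns; Probab. Theory Related Fields 110, 177–276 (1998)
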